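# Regret against the Consumed Budget in Stochastic Constrained Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic constrained contextual bandits (CCB) with online regression oracles when the benchmark may overspend as much as the learner did. We call the regret against this benchmark the *waste*. With $A$ actions, oracle error $U$ and an unknown Slater margin $\varepsilon\ge0$, the minimax rate of the larger of waste and constraint violation is $\min\{\sqrt{ATU}/\varepsilon,\ T^{3/4}(AU)^{1/4}\}$, up to a factor $O(\sqrt{\log A})$. Guo and Liu (2024) conjectured this rate for ordinary regret, for which later work instead obtained $\tilde O(\sqrt T)$. We also determine the cost of keeping the violation below $T^\alpha$, where $1/2<\alpha<1$: i) if waste is measured at a known horizon, its optimal order is $\tilde\Theta(T^{3/2-\alpha})$; ii) if it is measured throughout the run, the optimal waste per round is $\Theta(1/\log T)$, so the doubling trick cannot work. The upper bounds come from two rules for turning a virtual queue into a price. One uses the average violation, and the other controls the empirical covariance between prices and costs.

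## 1. Introduction

In stochastic constrained contextual bandits, a learner sees a context, takes an action, and observes a reward and a cost. It seeks a large total reward subject to a nonpositive total cost. The model describes, for example, advertising under a budget and task assignment under a service guarantee. Because costs must be learned, an algorithm is scored by two numbers: its regret against the best feasible policy, and its constraint violation.

Han et al. (2023) and Slivkins et al. (2023) introduced online regression oracles to this problem. Guo and Liu (2024) proposed LOE2D, which bounds both numbers by $\tilde O(\min\{\sqrt{TU}/\varepsilon^2,T^{3/4}U^{1/4}\})$ without knowing the Slater margin $\varepsilon$. In their Remark 2, they conjectured a lower bound of order $\min\{\sqrt{TU}/\varepsilon,T^{3/4}U^{1/4}\}$. They also pointed out an obstacle to proving it: a learner can lower its regret by overspending. Optimistic algorithms do this, and they reach $\tilde O(\sqrt T)$ with no margin (Guo et al., 2025).

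The obstacle comes from an asymmetry in the score. The learner gets extra resources and its benchmark does not. When the resource is scarce, a violation of order $\sqrt T$ can be worth a reward of order $T$. A learner can squander most of that value and still report negative regret. This suggests the following question:

*How well can a learner compete with the best policy that is allowed the violation the learner actually incurred?*

We call this form of regret the waste. Our contributions are as follows.

- **Known horizon.** Our algorithm AvgE2D keeps both waste and violation within $O(\min\{\sqrt{ATU}/\varepsilon,T^{3/4}(AU)^{1/4}\})$, without knowing $\varepsilon$. We prove a matching lower bound, up to $O(\sqrt{\log A})$. Thus the conjectured formula is correct once overspending earns no credit. Moreover, every algorithm with $\tilde O(\sqrt T)$ violation has nearly linear waste on some instance.
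- **Anytime guarantees.** If waste is measured throughout the run, no algorithm has polynomially vanishing averages of both waste and violation. Our algorithm CovE2D attains the optimal logarithmic rate.
- **Earlier pricing is insufficient.** For LOE2D, the larger of waste and violation can be $\Omega(T^{5/6})$, even with exact oracles.

Table 1: Worst-case rates, with $1/2<\alpha<1$. Dependence on $A$ and $U$ is suppressed. The last three rows are optimal.

| Algorithm | Violation | Waste |
|---|---|---|
| LOE2D | $\tilde O(T^{3/4})$ | $\max\{\text{waste},\text{violation}\}=\Omega(T^{5/6})$ |
| Any square-root-violation algorithm | $\tilde O(\sqrt T)$ | $\tilde\Omega(T)$ |
| AvgE2D, balanced | $\min\{\sqrt T/\varepsilon,T^{3/4}\}$ | $\min\{\sqrt T/\varepsilon,T^{3/4}\}$ |
| AvgE2D, tuned | $T^\alpha$ | $T^{3/2-\alpha}$ at time $T$ |
| CovE2D | $T^\alpha$ | $t/\log T$ at every $t\in[T^{1-\alpha},T]$ |

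### Related works

**Constrained contextual bandits.** Agrawal and Devanur (2014) obtained square-root regret and violation without a margin when there are no contexts. Guo et al. (2025) and Ben Yahmed (2026) obtain them for CCB with pointwise optimistic oracles. With square-loss oracles, Sarkar and Sinha (2026) obtain them under almost sure feasibility or nonnegative costs. Pandit et al. (2026) obtain regret $O(\sqrt{ATU}/\varepsilon)$ and cancellation-free violation $O(\sqrt{ATU})$, given a bound on the multiplier.

All these works use a feasible benchmark. By inequality (1) below, such guarantees yield waste $\tilde O(\sqrt T/\varepsilon)$ in their settings. By Theorem 2, an algorithm that always has square-root violation cannot reach the $T^{3/4}$ branch. We are not aware of an earlier study of waste. Pareto regret (Drugan and Nowé, 2013) measures an equal improvement in all objectives, whereas waste holds the cost fixed.

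**Techniques.** We use inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with the price-dependent scaling of Guo and Liu (2024). The price in AvgE2D is a queue version of follow-the-leader for a quadratic penalty, related to the regularized dual of Mahdavi et al. (2012). CovE2D uses the running covariance identity associated with Welford (1962), and its barrier term was suggested by path-following methods (Renegar, 1988).

Our information bounds follow Auer et al. (2002) and Agarwal et al. (2012). Pacchiano et al. (2021) proved a lower bound with a $1/\varepsilon$ factor for learners that never violate. A test between a free and a costly action also appears in Aggarwal (2026). The summation in our anytime lower bound resembles length bounds for cooling schedules (Štefankovič et al., 2009).

## 2. Problem Formulation

**Stochastic CCB.** Contexts $x_1,\dots,x_T$ are i.i.d. from an unknown law. After seeing $x_t$, the learner picks one of $A$ actions, $a_t$. It observes a reward $r_t\in[0,1]$ and a cost $c_t\in[-1,1]$, drawn from a law that depends only on $(x_t,a_t)$. Their means are $f(x_t,a_t)$ and $g(x_t,a_t)$. For a randomized policy $\pi$, let $f(\pi)$ and $g(\pi)$ be its expected reward and cost per round.

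**Assumption 1** *The functions $f$ and $g$ belong to known classes $\mathcal F$ and $\mathcal G$. The margin $\varepsilon:=-\min_\pi g(\pi)$ is nonnegative.*

The margin is unknown and may be zero, in which case $1/\varepsilon=\infty$. Define the frontier
$$\nu(b)=\max\{f(\pi):g(\pi)\le b\},\qquad b\ge-\varepsilon .$$
It is concave and nondecreasing, with values in $[0,1]$.

**Regret and constraint violation.** Let $\pi_t$ be the policy used in round $t$, given the past. Write $f_t=f(\pi_t)$, $g_t=g(\pi_t)$, $F_t=\sum_{s\le t}f_s$ and $G_t=\sum_{s\le t}g_s$. A bar denotes a running average, so $\bar g_t=G_t/t$. We write $z^{\pm}=\max\{\pm z,0\}$. The usual metrics are $\mathcal R(t)=t\nu(0)-\mathbb EF_t$ and $\mathcal V(t)=\mathbb EG_t$.

**Waste.** Define
$$W_t=t\,\nu(G_t^+/t)-F_t,\qquad \mathcal W(t)=\mathbb EW_t .$$
The average of $\pi_1,\dots,\pi_t$ is itself a policy, so $F_t\le t\nu(\bar g_t)$ and $W_t\ge0$. Monotonicity and concavity give
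$$t\nu(0)-F_t\ \le\ W_t\ \le\ t\nu(0)-F_t+G_t^+/\varepsilon,\tag{1}$$
where the second inequality assumes $\varepsilon>0$. In particular, $\mathcal R(t)\le\mathcal W(t)$. A learner that knows the model can have no waste and no violation at every time.

**Online regression oracles.** Before round $t$, the oracles use past data to produce $\hat f_t$, with values in $[0,1]$, and $\hat g_t$, with values in $[-1,1]$.

**Assumption 2** *With probability at least $1-T^{-2}$,*
$$\sum_{t\le T}(\hat f_t-f)^2(x_t,a_t)\le U,\qquad \sum_{t\le T}(\hat g_t-g)^2(x_t,a_t)\le U .$$

Finite classes admit $U=O(\log(|\mathcal F||\mathcal G|T))$ (Foster and Rakhlin, 2023). We take $T\ge3$ and $\log T\le U\le T/A$, and put
$$\sigma_t=\sqrt{AUt},\qquad \eta_t=\sigma_t/t,\qquad \gamma_t=A/\eta_t .$$
Note that $\sum_{s\le t}\eta_s\le2\sigma_t$.

## 3. Two Pricing Rules for Estimation to Decision

Both algorithms use the same decision step. Given a price $\lambda_t\ge0$, form the index $\hat I_t=\hat f_t-\lambda_t\hat g_t$ and sample from
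$$\pi_t(a\mid x)=\Big(\zeta_t(x)+\frac{2\gamma_t}{1+\lambda_t}\big(\max_{a'}\hat I_t(x,a')-\hat I_t(x,a)\big)\Big)^{-1},\tag{2}$$
where $\zeta_t(x)\in[1,A]$ normalizes the distribution. The feedback is then passed to the oracles.

LOE2D uses this step with a constant $\gamma$ and the price $Q_t/V$, where $Q_{t+1}=(Q_t+c_t)^+$. Its price reaches $\lambda$ only after it has overspent $\lambda V$ at lower prices. This can waste order $\lambda^2V$ reward. Our rules avoid that loss.

**AvgE2D**, with parameter $\rho\in[\eta_T^2,1]$. Start from $Q_1=0$ and use
$$\lambda_t=\frac{Q_t}{\rho t},\qquad Q_{t+1}=(Q_t+c_t-2\eta_t)^+ .\tag{3}$$

**CovE2D**, with integer parameter $L\ge1$. Put $\kappa=20000$, $H=\lceil\kappa^2L^2AU\rceil$ and $V=LH$.

- *Phase I.* Start from $Q_1=2\sqrt H$ and $\bar\lambda_0=0$, and use
$$y_t=\frac{Q_t}{V},\qquad \lambda_t=\bar\lambda_{t-1}+y_t,\qquad Q_{t+1}=Q_t+c_t-\bar c_t+\frac H{Q_t}.\tag{4}$$
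The phase ends after the first round $t_1$ with $\sum_{s\le t_1}c_s\le-\sqrt{Ht_1}$. If there is no such round, set $t_1=T$.
- *Phase II.* Start from $Z_{t_1+1}=0$ and use $\lambda_t=LZ_t/H$ and $Z_{t+1}=(Z_t+c_t)^+$.

The design has three components.

- **Average violation.** Dividing the queue by $t$ lets the price settle early, so that overspending is spread evenly. The leak $2\eta_t$ absorbs exploration and noise.
- **Covariance control.** Waste arises when spending is high at low prices and low at high prices. The queue in (4) tracks this covariance. The term $H/Q_t$ pushes the price upward at a cost of about $1/L$ per round.
- **Switching.** The end of Phase I certifies a margin large enough for an ordinary queue to have small waste.

Appendix B shows that the queue in (4) stays positive. We have not optimized the constants.

## 4. Theoretical Results

The upper bounds hold under Assumptions 1 and 2. Since $W_t,|G_t|\le t$, they also hold in expectation. The lower bounds apply to every learner, including those that know the function classes and the context law.

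**Theorem 1** *Let $\ell=\min\{1/\varepsilon,\rho^{-1/2}\}$. With probability at least $1-4T^{-2}$, AvgE2D satisfies*
$$G_T\le2\rho\ell T+65\sigma_T,\qquad W_T=O(\ell\sigma_T+AU/\rho).$$
*In particular, $\rho=\eta_T$ gives*
$$\max\{\mathcal W(T),\mathcal V(T)\}=O\big(\min\{\sqrt{ATU}/\varepsilon,\ T^{3/4}(AU)^{1/4}\}\big).$$
*For $1\le K\le1/\eta_T$, the choice $\rho=(K\eta_T)^2$ gives $\mathcal V(T)=O(K\sigma_T)$ and $\mathcal W(T)=O(T/K)$.*

**Theorem 2** *Let $k=A-1\ge2$, $d\ge1$, $T\ge kd$ and $\Delta=\frac1{20}\sqrt{kd/T}$. For each $h\in[\Delta,1/4]$ there is a family of instances with margin $h$, $|\mathcal F|=1$ and $|\mathcal G|=k^d$, such that every learner has, on some instance,*
$$\mathcal V(T)>\frac{hT}{100}\qquad\text{or}\qquad\mathcal W(T)>\frac{\Delta T}{100h}.$$

**Remark 3** For $\varepsilon\le1/4$, take $h=\max\{\varepsilon,\sqrt\Delta\}$. Over instances with margin at least $\varepsilon$, this gives the lower bound $\frac T{100}\min\{\Delta/\varepsilon,\sqrt\Delta\}$. When $d\ge\log T$, the family admits $U=O(d\log A)$. Hence Theorem 1 is tight up to $O(\sqrt{\log A})$. Since $\mathcal R\le\mathcal W$, Theorem 1 also improves the factor $\varepsilon^{-2}$ of Guo and Liu (2024) to $\varepsilon^{-1}$ under their oracle assumption.

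We next require small waste at all times.

**Theorem 4** *With probability at least $1-3T^{-2}$, CovE2D satisfies, for every $t\le T$,*
$$G_t=O(L^3e^L\sigma_t),\qquad W_t\le35\,t/L+O(L^4AU).$$
*Thus for $K\ge e^2$, the choice $L=\lfloor\frac12\log K\rfloor$ gives violation $O(K\sigma_t)$ and waste $O(t/\log K+AU\log^4K)$.*

**Theorem 5** *Let $T_0$ be a positive integer and $T_j=2^jT_0$. Let $v>0$ satisfy $\Lambda:=\frac12\log\frac1{4v\sqrt{T_0}}\ge3$. There are two instances with two actions, depending only on $T_0$ and $v$, with the following property. For any learner, let $w_j$ be the larger of the two values of $\mathcal W(T_j)/T_j$. If $\mathcal V(T_J)\le vT_J$ on both instances, then*
$$w_0\ge\frac14\qquad\text{or}\qquad\sum_{j=1}^J\sqrt{w_j}\ge\sqrt{\Lambda/32}.$$

**Corollary 6** *Fix $A\ge3$ and $\alpha\in(1/2,1)$, let $T$ be a large power of two, and consider classes of size at most $A$. Among learners that guarantee $\mathcal V(T)\le T^\alpha$, the optimal worst-case values are*
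$$\frac{\mathcal W(T)}T=\tilde\Theta\big(T^{1/2-\alpha}\big),\qquad\max_{T^{1-\alpha}\le t\le T}\frac{\mathcal W(t)}t=\Theta\Big(\frac1{\log T}\Big).$$

**Proof** Here $U=O(\log T)$. For the upper bounds, take $K$ to be a small constant times $T^\alpha/\sigma_T$ in Theorems 1 and 4. For the first lower bound, take $d=1$ and $h=100T^{\alpha-1}$ in Theorem 2.

For the second, apply Theorem 5, duplicating an action as needed. Take $v=T^{\alpha-1}$ and $T_J=T$, and let $T_0$ be the least power of two that is at least $T^{1-\alpha}$. Then $\Lambda=\Omega(\log T)$ and $J\le\log_2T$. Therefore $\max_jw_j\ge\min\{1/4,\Lambda/(32J^2)\}=\Omega(1/\log T)$. ∎

**Remark 7** Suppose a learner guarantees $\mathcal W(t)\le Ct^{\alpha}$ for all $t$ and all two-function classes, where $\alpha<1$. For large $T_0$ and $\Lambda=3$, both alternatives of Theorem 5 fail for every $J$. The proof of that theorem then shows that the learner has linear violation on one fixed instance.

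### 4.1. A Key Lemma of "Waste + Covariance"

Let $e_t$ be the conditional expectation of $(\hat f_t-f)^2(x_t,a_t)+(\hat g_t-g)^2(x_t,a_t)$, given the history before $x_t$. Put
$$\xi_t=\eta_t+\gamma_te_t,\qquad P_t=\sum_{s\le t}\lambda_s(\bar c_t-c_s).$$
Thus $-P_t/t$ is the empirical covariance of prices and costs.

**Lemma 8** *Use (2) with prices in $[0,2T]$ that are determined by the past. For all $b\ge-\varepsilon$,*
$$\nu(b)-f_t\le\lambda_t(b-g_t)+(1+\lambda_t)\xi_t.\tag{5}$$
*There is an event $\mathcal E$, of probability at least $1-3T^{-2}$, on which $\sum_{t\le T}e_t\le24U$ and, for all $u\le t\le T$ and $b\ge-\varepsilon$,*
$$\sum_{s\le t}\xi_s\le26\sigma_t,\qquad\Big|\sum_{s=u}^t(c_s-g_s)\Big|\le4\sigma_t,\tag{6}$$
$$\sum_{s=u}^t(\nu(b)-f_s)\le\sum_{s=u}^t\lambda_s(b-c_s)+30\big(1+\max_{u\le s\le t}\lambda_s\big)\sigma_t,\tag{7}$$
$$t\nu(b)-F_t\le P_t+t\bar\lambda_t(b-\bar g_t)+34\big(1+\max_{s\le t}\lambda_s\big)\sigma_t.\tag{8}$$

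The proof is in Appendix A. The bounds hold for all $b$ at once, so $b$ may depend on what the learner spent. The price condition holds for AvgE2D because $\lambda_t\le1/\rho\le T$. Appendix B checks it for CovE2D.

**Lemma 9** *Suppose that from some round on, a queue starts at zero, obeys $0\le Q_{t+1}\le(Q_t+c_t)^+$, and sets the price $\lambda_t=Q_t/V_t$ with $V_t>0$ nondecreasing. On $\mathcal E$, for every $\ell\ge1$,*
$$Q_{t+1}\le\ell V_t+t(1/\ell-\varepsilon)^++57\sigma_t .$$

**Proof** Taking $b=-\varepsilon$ in (5) shows that $g_s\le1/\ell-\varepsilon+2\xi_s$ whenever $\lambda_s\ge\ell$. Let $u\le t$ be the last round with $\lambda_u<\ell$, so that $Q_{u+1}\le\ell V_t+1$. If $Q_{t+1}>0$, then $Q_{s+1}\le Q_s+c_s$ for all $u<s\le t$. Sum these inequalities and apply (6). ∎

### 4.2. Bounds at a Known Horizon

We prove Theorem 1, working on $\mathcal E$.

**Violation.** The definition of $\ell$ gives $\ell\ge1$ and $(1/\ell-\varepsilon)^+\le\rho\ell$. By Lemma 9, $Q_{t+1}\le2\rho\ell t+57\sigma_t$. By (3) and (6),
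$$G_T\le Q_{T+1}+8\sigma_T,$$
which proves the violation bound. We also obtain
$$\lambda_t\le M\eta_t,\qquad M:=2\ell/\eta_T+57/\rho .\tag{9}$$

**Drift.** Put $z_t=c_t-2\eta_t$ and $q=Q_{T+1}/T$. Since $Q_{t+1}^2\le(Q_t+z_t)^2$,
$$\sum_{t\le T}\Big(\lambda_tz_t+\frac{z_t^2}{2\rho t}\Big)\ge\frac{Q_{T+1}^2}{2\rho T}+\sum_{t=2}^T\frac{Q_t^2}{2\rho t(t-1)}\ge\sum_{t\le T}\Big(\frac{q^2}{2\rho}+\frac{\rho\lambda_t^2}2\Big)\ge q\sum_{t\le T}\lambda_t .$$
Using $z_t^2\le2+8\eta_t^2$ and $1\le\log T\le AU$, we get $\sum_t\lambda_t(q-z_t)\le9AU/\rho$.

**Waste.** Sum (5) with $b=G_T^+/T$, which is at most $q+8\eta_T$. This gives
$$W_T\le\sum_t\xi_t+\sum_t\lambda_t(q-z_t)+8\eta_T\sum_t\lambda_t+\sum_t\lambda_t\gamma_te_t+\sum_t\lambda_t(c_t-g_t-\eta_t).$$
By (6), the drift bound and (9), the first four terms are at most $26\sigma_T$, $9AU/\rho$, $16MAU$ and $24MAU$.

For the last term, note that $M$ is deterministic. With $\theta=2/M$, Hoeffding's lemma shows that $\exp\sum_{s\le t}\big(\theta\lambda_s(c_s-g_s)-\theta^2\lambda_s^2/2\big)$ is a supermartingale. Hence, outside a further event of probability $T^{-2}$,
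$$\sum_t\lambda_t(c_t-g_t)\le\sum_t\lambda_t^2/M+M\log T\le\sum_t\lambda_t\eta_t+MAU .$$
Since $MAU=2\ell\sigma_T+57AU/\rho$, the waste bound follows. The two special cases follow by substitution. ∎

### 4.3. Anytime Bounds

Put $t_0=L^2H$ and $\tau_t=t/t_0$. The first lemma says that the average price is an approximate tangent slope of the frontier.

**Lemma 10** *On $\mathcal E$, for $t_0\le t\le t_1$, we have $y_t,y_{t+1}\le3\sqrt{\tau_t}$ and $\bar\lambda_t\le12\sqrt{\tau_t}$. Moreover,*
$$\nu(b)\le\bar f_t+\bar\lambda_t(b-\bar g_t)+\frac5{4L}\qquad\text{for all }b\ge-\varepsilon.\tag{10}$$

The second says that the price grows fast enough. Slow growth forces the average reward to fall, and the average reward can fall by at most one.

**Lemma 11** *On $\mathcal E$, for $t_0\le t\le t_1$, we have $\bar\lambda_t\ge e^{-L-1}\sqrt{\tau_t}/(120L)$.*

The proofs are in Appendices B and C. We now prove Theorem 4 on $\mathcal E$, using $\sigma_t\le\sqrt{Ht}/(\kappa L)$ throughout.

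**Phase I.** For $t<t_0$, we have $W_t\le t_0$ and $G_t\le\sqrt{t\,t_0}$. Now let $t_0\le t\le t_1$. Taking $b=0$ in (10) gives $\bar\lambda_t\bar g_t\le9/4$. By Lemma 11,
$$G_t=O\big(Le^L\sqrt{t\,t_0}\big)=O(L^3e^L\sigma_t).$$
The stopping rule and (6) give $G_t^-\le2\sqrt{Ht}$. Taking $b=\bar g_t^+$ in (10),
$$W_t\le\bar\lambda_tG_t^-+\frac{5t}{4L}\le\frac{26t}L .$$

**Phase II.** Let $t>t_1$. The stopping rule implies $t_1\ge H$ and
$$-\varepsilon t_1\le G_{t_1}\le-\tfrac12\sqrt{Ht_1}.$$
Hence $1/\varepsilon\le2\sqrt{t/H}$. Lemma 9 with $\ell=1/\varepsilon$ gives $Z_{s+1}\le3\sqrt{Ht}/L$ for $t_1<s\le t$. So the Phase II prices up to time $t$ are at most $3\sqrt{t/H}$, and
$$G_t\le G_{t_1}+Z_{t+1}+4\sigma_t\le4\sqrt{Ht}/L=O(\sigma_t).$$

Summing $Z_{s+1}^2\le Z_s^2+2Z_sc_s+1$ gives $-\sum_{t_1<s\le t}\lambda_sc_s\le Lt/(2H)$. By (7) with $b=0$,
$$\sum_{t_1<s\le t}(\nu(0)-f_s)\le\frac{Lt}{2H}+\frac{120\,t}{\kappa L}\le\frac tL .$$
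Both parts of (1) now give $W_t\le W_{t_1}+t/L+G_t^+/\varepsilon\le t_0+35t/L$. ∎

### 4.4. The Waste of LOE2D

**Proposition 12** *For $0<\varepsilon\le1/6$ there is an instance with margin $\varepsilon$ on which LOE2D, with exact oracles, always has*
$$\max\{W_T,G_T\}\ge\min\{\varepsilon T,\ V/(240\varepsilon^2)\}.$$
*For its parameter $V=\sqrt{TU\log T}$ and $\varepsilon=T^{-1/6}$, this is $\Omega(T^{5/6})$.*

**Proof** Use one context and three actions with deterministic reward–cost pairs $(0,-\varepsilon)$, $(\frac12,\varepsilon)$ and $(1,5\varepsilon)$. On $[-\varepsilon,\varepsilon]$, the frontier is the line $\frac14+\frac b{4\varepsilon}$. The third action lies $\frac12$ below this line. So either $G_T>\varepsilon T$, or $W_T\ge\frac12\sum_t\pi_t(3)$.

The third action is greedy while the price is below $1/(8\varepsilon)$, and it then has probability at least $1/3$. Since $Q_t\le5\varepsilon(t-1)$, this lasts at least $\min\{T,V/(40\varepsilon^2)\}$ rounds. ∎

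## 5. Conclusion

We compared a constrained learner with the best policy that is allowed the same overspending. At a known horizon, the minimax rate is the one Guo and Liu conjectured for ordinary regret. When waste is measured throughout the run, polynomially vanishing average violation permits only logarithmically vanishing average waste. Our results concern one constraint. Several constraints, the remaining $\sqrt{\log A}$ factor, and the sharp dependence of the anytime trade-off on $A$ and $U$ are left open.

## Appendix A. Proof of Lemma 8

We use Proposition 9 of Foster and Rakhlin (2023). Let $\mu,\hat\mu\in\mathbb R^A$ and $\gamma>0$, and let $p(a)=1/(\zeta+2\gamma(\max\hat\mu-\hat\mu(a)))$ be a probability distribution. Then
$$\max_a\mu(a)-\sum_ap(a)\mu(a)\le\frac A\gamma+\gamma\sum_ap(a)(\hat\mu(a)-\mu(a))^2 .$$
Apply this at each context, with $\mu=f-\lambda_tg$, $\hat\mu=\hat I_t$ and $\gamma=\gamma_t/(1+\lambda_t)$. The squared index error is at most $(1+\lambda_t)^2$ times the sum of the two squared oracle errors. Averaging over contexts gives, for every policy $\pi$,
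$$f(\pi)-\lambda_tg(\pi)-f_t+\lambda_tg_t\le(1+\lambda_t)\xi_t .$$
This implies (5).

Let $X_t\in[0,5]$ be the sum of the two squared errors in round $t$. By convexity, the conditional mean of $\exp(-X_t/5)$ is at most $\exp(-e_t/10)$. By Markov's inequality, with probability at least $1-T^{-2}$,
$$\sum_te_t\le2\sum_tX_t+20\log T .$$
On the event of Assumption 2, this is at most $24U$. Since $\gamma_t$ increases and $\gamma_tU=\sigma_t$, the first part of (6) follows.

Next, for each interval $[u,t]$ and each integer $m\in[1,2T]$, the Azuma–Hoeffding inequality gives
$$\sum_{s=u}^t\lambda_s\mathbf 1\{\lambda_s\le m\}(c_s-g_s)\le4m\sigma_t,$$
except with probability $e^{-8AU}\le T^{-8}$. The same failure probability applies to each sign of the unweighted sum in (6). There are at most $4T^3$ such events, so all the bounds hold except with probability $T^{-2}$.

Choose $m$ between $\max_{u\le s\le t}\lambda_s$ and that value plus one. Summing (5) gives (7). Finally,
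$$\sum_{s\le t}\lambda_s(b-c_s)=P_t+t\bar\lambda_t(b-\bar c_t),$$
and replacing $\bar c_t$ by $\bar g_t$ costs at most $4\bar\lambda_t\sigma_t$. This gives (8). ∎

## Appendix B. Proof of Lemma 10

**The queue.** Put $D_t=c_t-\bar c_t\in[-2,2]$. If $Q_t\le H/2$, the queue does not decrease. Otherwise $Q_{t+1}\ge H/2-2$. Hence $Q_t\ge2\sqrt H$ throughout Phase I, and
$$|Q_{t+1}-Q_t|\le2+\sqrt H/2\le0.51\sqrt H .$$
By (4), $\bar\lambda_t=\sum_{s\le t}y_s/s$. Since $0<y_s\le s$, the Phase I prices lie in $[0,2T]$. The Phase II prices are at most $T$. Thus Lemma 8 applies.

**The covariance.** The identity $(t-1)(\bar c_t-\bar c_{t-1})=D_t$ gives
$$P_t-P_{t-1}=-(\lambda_t-\bar\lambda_{t-1})D_t=-y_tD_t .$$
Also,
$$Q_{t+1}^2-Q_t^2=2Q_tD_t+2H+(Q_{t+1}-Q_t)^2\le2Q_tD_t+2.3H .$$
Divide by $2V$, add the covariance identity, and sum. The terms in $D_t$ cancel, leaving
$$P_t+\frac V2y_{t+1}^2\le\frac{1.15\,t+2}L .\tag{11}$$

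**The prices.** Let $m_t=\max\{\tau_t^{1/4},\tau_t^{1/2}\}$. We have $y_1=2\sqrt{\tau_1}\le3m_1$. Suppose $y_s\le3m_s$ for all $s\le t$, where $t\le t_1$. Since $m_s\le(s/t)^{1/4}m_t$,
$$\bar\lambda_t\le12m_t,\qquad\max_{s\le t}\lambda_s\le15m_t .$$
Now $\sigma_t\le V\sqrt{\tau_t}/\kappa$ and $\sqrt{\tau_t}\le\min\{m_t,m_t^2\}$. So the last term of (8) is at most $544Vm_t^2/\kappa\le0.05Vm_t^2$.

The left side of (8) is nonnegative at $b=\bar g_t$. Therefore $P_t\ge-0.05Vm_t^2$. Since $t/L=V\tau_t\le Vm_t^2$, inequality (11) gives $y_{t+1}^2\le6.4m_t^2$. Thus $y_{t+1}\le3m_t$, which completes the induction.

For $t\ge t_0$, we have $m_t=\sqrt{\tau_t}$ and $Vm_t^2=t/L$. Substituting (11) into (8) leaves an additive error of at most $(1.2t+2)/L\le5t/(4L)$. This proves (10). ∎

## Appendix C. Proof of Lemma 11

**A starting point.** While $Q_s\le H/4$, the queue grows by at least $2$ per round. Once it reaches $H/4$, it never falls below that level. Hence $y_s\ge1/(4L)$ for $H/2<s\le H$, and $\bar\lambda_{t_0}\ge1/(8L)$.

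Put $\delta=1/120$. Let $u$ be the last $s\in[t_0,t]$ with $\bar\lambda_s>\delta\sqrt{\tau_s}$, or $u=t_0$ if there is none. In both cases $\bar\lambda_u\ge\delta\sqrt{\tau_u}/L$. It therefore suffices to prove, for $u<t$, that
$$\log(\bar\lambda_t/\bar\lambda_u)\ge\tfrac12\log(t/u)-L-1.\tag{12}$$
Put $S=\sum_{s=u+1}^t1/s$, and note that $S\ge\log(t/u)-1$.

**The fall in average reward.** For $u\le s<t$, apply (10) at time $s$ with $b=g_{s+1}$. Use $f_{s+1}\le\nu(g_{s+1})$ and divide by $s+1$ to get
$$\bar f_{s+1}-\bar f_s\le\bar\lambda_s(\bar g_{s+1}-\bar g_s)+\frac{1.25}{L(s+1)} .$$
With $N_s=\bar g_s-\bar c_s$, the recursion (4) gives
$$\bar g_{s+1}-\bar g_s=N_{s+1}-N_s+\frac{Q_{s+2}-Q_{s+1}}s-\frac1{Lsy_{s+1}} .$$
Sum over $s$ and use $\bar f_t-\bar f_u\ge-1$. This gives
$$\sum_{s=u}^{t-1}\frac{\bar\lambda_s}{sy_{s+1}}\le L+1.25S+L\Sigma_1+L\Sigma_2,\tag{13}$$
where
$$\Sigma_1=\sum_{s=u}^{t-1}\bar\lambda_s(N_{s+1}-N_s),\qquad\Sigma_2=\sum_{s=u}^{t-1}\frac{\bar\lambda_s}s(Q_{s+2}-Q_{s+1}).$$

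**The two error sums.** Summation by parts gives
$$\Sigma_1=\bar\lambda_tN_t-\bar\lambda_uN_u-\sum_{s=u+1}^t\frac{y_sN_s}s .$$
By (6), $|N_s|\le4/(\kappa L\sqrt{\tau_s})$. By Lemma 10, $L\Sigma_1\le(96+12S)/\kappa\le0.05(1+S)$.

For $\Sigma_2$, put $p_s=\bar\lambda_s/s$. Since $\bar\lambda_s$ increases, $p_{s-1}-p_s\le2p_s/s$. For $u<s\le t$, the choice of $u$ and Lemma 10 give $p_sQ_{s+1}\le3\delta/L$. Summing by parts again,
$$L\Sigma_2\le Lp_tQ_{t+1}+L\sum_{s=u+1}^t(p_{s-1}-p_s)Q_{s+1}\le3\delta(1+2S)\le0.05(1+S).$$
So the left side of (13) is at most $L+0.1+1.35S$.

**The growth of the price.** Put $R=y_{s+1}/\bar\lambda_{s+1}>0$. From $\bar\lambda_s=\bar\lambda_{s+1}-y_{s+1}/(s+1)$, we obtain
$$\log\frac{\bar\lambda_{s+1}}{\bar\lambda_s}+\frac{\bar\lambda_s}{sy_{s+1}}\ge\frac{R+1/R}{s+1}-\frac1{(s+1)^2}\ge\frac{1.9}{s+1}.$$
Summing gives $\log(\bar\lambda_t/\bar\lambda_u)\ge0.55S-L-0.1$, which implies (12). ∎

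## Appendix D. Proof of Theorem 2

**Instances.** Contexts are uniform on $[d]$, and the actions are $0,1,\dots,k$. Action $0$ has reward $0$, and the other actions have reward $1$. Costs take the values $\pm1$. For $\theta\in[k]^d$, their means are
$$g(x,0)=-h,\qquad g(x,\theta_x)=h,\qquad g(x,a)=h+\Delta\ \text{ otherwise}.$$
The margin is $h$, and $\nu(b)=\min\{1,(b+h)/(2h)\}$.

Let $B$ be the sum over $t\le T$ of the probability that $\pi_t$ picks an action outside $\{0,\theta_x\}$. Then $G_T=-hT+2hF_T+\Delta B$. Consequently,
$$W_T=\frac{G_T^-+\Delta B}{2h}\qquad\text{whenever }G_T\le hT.\tag{14}$$

**The cheap action cannot be identified.** Define
$$Y_x(a)=\sum_{t\le T}\Big(\pi_t(a\mid x)-\sum_{a'\notin\{0,a\}}\pi_t(a'\mid x)\Big)\in[-T,T].$$
Then $F_T-2B=\frac1d\sum_xY_x(\theta_x)$. Also $\sum_{a\in[k]}Y_x(a)\le0$, because $k\ge2$.

Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the interaction when $\theta_x=a$. Let $\mathbb P_0$ be its law when all nonzero actions at $x$ have mean cost $h+\Delta$. If $n_a$ counts the plays of $(x,a)$, the chain rule gives
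$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\Delta^2}{1-h^2}\,\mathbb E_0n_a\le2\Delta^2\,\mathbb E_0n_a .$$
Since $\sum_a\mathbb E_0n_a\le T/d$, Pinsker's and Jensen's inequalities yield
$$\frac1k\sum_a\mathbb E_aY_x(a)\le\frac{2T}k\sum_a\Delta\sqrt{\mathbb E_0n_a}\le2T\Delta\sqrt{\frac T{kd}}=\frac T{10}.$$
Averaging over $x$ and the other coordinates, some $\theta$ has $\mathbb E[F_T-2B]\le T/10$.

**Conclusion.** Suppose that on this instance $\mathcal V(T)\le hT/100$ and $\mathcal W(T)\le\Delta T/(100h)\le T/100$. Since $\nu(0)=1/2$, we have $\mathbb EF_T\ge0.49T$, and so $\mathbb EB\ge0.195T$.

By (14), $\mathbb EG_T^-\le2h\mathcal W(T)\le hT/50$. Hence $\mathbb EG_T^+\le0.03hT$ and $\mathbb P(G_T>hT)\le0.03$. Applying (14) again, with $B\le T$,
$$\mathcal W(T)\ge\frac\Delta{2h}(0.195-0.03)T>\frac{\Delta T}{100h},$$
a contradiction. ∎

## Appendix E. Proof of Theorem 5

**Instances.** Contexts are uniform on $[0,1]$. Action $0$ has reward and cost zero. Action $1$ has reward one and a cost in $\{\pm1\}$. Put $b_0=1/(4\sqrt{T_0})$. The mean cost of action $1$ is zero in the *free* instance, and $b_0e^{-\Lambda(1-x)}$ in the *costly* instance. All expectations below refer to the costly instance.

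In that instance, the cheapest way to earn reward $z$ is to play action $1$ on $[0,z]$. This costs $\beta(e^{\Lambda z}-1)$, where
$$\beta=b_0e^{-\Lambda}/\Lambda\ge b_0e^{-2\Lambda}=v .$$
Thus all policy costs are nonnegative, and over their whole range
$$\nu(b)=\frac1\Lambda\log\Big(1+\frac b\beta\Big).$$

**The learner starts high on the frontier.** On the free instance, its expected average reward up to $T_0$ is at least $1-w_0$. The KL divergence between the costly and free histories up to $T_0$ is at most $T_0b_0^2=1/16$. Their total variation distance is therefore below $1/4$. Hence
$$\mathbb E\nu(\bar g_{T_0})\ge\mathbb E\bar f_{T_0}\ge\tfrac34-w_0 .$$

**It ends low.** By Jensen's inequality and the violation bound,
$$\mathbb E\nu(\bar g_{T_J})\le\nu(v)\le\frac{\log2}\Lambda\le\frac14 .$$

**Moving down creates waste.** Let $g'$ be the average of $g_s$ over $t<s\le2t$. There is $u\in(-1,1)$ such that
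$$\beta+\bar g_t=(1+u)(\beta+\bar g_{2t}),\qquad\beta+g'=(1-u)(\beta+\bar g_{2t}).$$
By concavity, $F_{2t}\le t\nu(\bar g_t)+t\nu(g')$. Therefore
$$W_{2t}\ge-\frac t\Lambda\log(1-u^2)\ge\frac{tu^2}\Lambda,$$
and so
$$\nu(\bar g_t)-\nu(\bar g_{2t})=\frac{\log(1+u)}\Lambda\le\sqrt{\frac{W_{2t}}{\Lambda t}} .$$
Take $t=T_{j-1}$, apply Jensen's inequality, and sum over $j$. This gives
$$\frac12-w_0\le\sum_{j=1}^J\sqrt{\frac{2w_j}\Lambda}.$$
If $w_0<1/4$, then $\sum_{j=1}^J\sqrt{w_j}\ge\sqrt{\Lambda/32}$. ∎
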